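# A short existence proof for convex maximization on Stiefel manifolds, with application to tensor product approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Uschmajew proved that a weakly sequentially continuous real functional on a finite product of Hilbert spaces attains its maximum over the corresponding product of Stiefel manifolds of finite index, provided it is convex in each block of variables. We give a short, self-contained proof. It rests on the observation that a weak limit of orthonormal $r$-tuples is the midpoint of two orthonormal $r$-tuples, which follows from orthogonal projection and the Bolzano–Weierstrass Theorem. No relaxed problem, matrix inequality or spectral decomposition is needed. The observation holds for arbitrary Gram matrices. It therefore also yields best approximations in Hilbert tensor products whenever the core tensor and the Gram matrices of finitely many directions are constrained to a compact set. Only existence is considered.

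**Mathematics Subject Classification (2020)** 49J27 · 46C05 · 15A69 · 41A50

## 1 Introduction

A tensor of order three or more need not have a best approximation of prescribed canonical rank [3]. Orthogonality constraints remove this defect. In finite dimension the reason is that the orthonormal $r$-tuples form a compact set, the Stiefel manifold. In infinite dimension this set is not even weakly closed. Uschmajew [12, Theorem 2.12] showed that a weakly sequentially continuous functional which is convex in each block of variables nevertheless attains its maximum on a finite product of Stiefel manifolds. Our aim is a simpler proof of this theorem.

The proof in [12] relaxes the condition that the Gram matrix equals $I$ to the inequality $G\preceq I$, as in the work of Lieb and Simon [9]. It shows that the relaxed set is convex and weakly sequentially compact, maximizes over it, and returns to the Stiefel manifold along a segment obtained from a polar decomposition. Standard tools can shorten this. One can combine Bauer's maximum principle [1] with the description of the extreme points of the relaxed set, or vary the singular values of a relaxed maximizer, as is done for quadratic matrix problems in [2, Proposition A.1]. These routes still describe a larger set by a matrix inequality and then analyse its geometry.

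We omit both steps. Along a maximizing sequence, the components orthogonal to the weak limit are moved isometrically into one fixed finite-dimensional space, where a subsequence converges. Adding its limit to the weak limit gives an admissible point, and so does subtracting it. By convexity one of the two signs does not decrease the functional.

The ingredients have precedents. Completing a system of vectors to an orthonormal one by orthogonal components is the idea of Schur's extension theorem (see [11]) and of the dilation of contractions [5]. In infinite dimension, the orthonormal case of our Lemma 2.1 can also be deduced in that way, by establishing $G\preceq I$ for the weak limit and taking a square root of $I-G$. Nicola, Riccardi and Tilli [10, Lemma 3.1] use a quantitative orthogonal completion of a weak limit in an existence proof, based on a diagonalization and a polar decomposition. Harms and Mennucci [6] reduce geodesic problems on Stiefel manifolds to subspaces of dimension $2r$. Our contribution is the direct argument, which obtains the completion from the sequence itself and needs no description of the possible weak limits.

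Section 2 contains the complete proof. Its only tool from infinite-dimensional analysis is that bounded sequences in a Hilbert space have weakly convergent subsequences [13]. Section 3, which is not needed for the main theorem, derives the existence of the best tensor approximations considered in [12] from a single statement. Uniqueness and computation are not discussed.

## 2 Convex maximization on Stiefel manifolds

### 2.1 Gram matrices and weak limits

All Hilbert spaces are nonzero and are taken over one field $\mathbb F\in\{\mathbb R,\mathbb C\}$. They may have finite or infinite dimension and need not be separable. Inner products are linear in the first argument, and $\rightharpoonup$ denotes weak convergence.

Let $r$ be a positive integer. The *Gram matrix* of $\phi=(\phi_1,\dots,\phi_r)\in\mathscr H^r$ is
$$G(\phi)=[\langle\phi_k,\phi_l\rangle]_{k,l=1,\dots,r}.$$
It is continuous in the norm of $\mathscr H^r$, and $\|\phi\|^2=\operatorname{tr}G(\phi)$. For $r\le\dim\mathscr H$, the *Stiefel manifold of index $r$* is the nonempty bounded set
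$$\mathscr S_r(\mathscr H)=\{\phi\in\mathscr H^r\mid G(\phi)=I\}.$$

For the main theorem the following lemma is needed only with $G(\phi_m)=\Gamma=I$. The general case has the same proof. The index $m$ always numbers the terms of a sequence.

**Lemma 2.1** *Let $\phi_m\rightharpoonup\phi$ in $\mathscr H^r$ and $G(\phi_m)\to\Gamma$. Then there is an $h\in\mathscr H^r$ with*
$$G(\phi+h)=G(\phi-h)=\Gamma.$$

*Proof* Let $V$ be the span of the entries of $\phi$, and fix a subspace $W\subseteq V^\perp$ of dimension $\min\{r,\dim V^\perp\}$. Write $\phi_m=v_m+w_m$ with $v_m\in V^r$ and $w_m\in(V^\perp)^r$. Then $v_m\rightharpoonup\phi$, and since $V$ is finite-dimensional, $v_m\to\phi$ in norm.

The entries of $w_m$ span a space of dimension at most $\dim W$. Map this space linearly and isometrically into $W$, by sending an orthonormal basis to orthonormal vectors, and let $h_m\in W^r$ be the image of $w_m$. Then $G(h_m)=G(w_m)$, and orthogonality to $V$ gives
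$$G(v_m\pm h_m)=G(v_m)+G(w_m)=G(\phi_m).\tag{2.1}$$
As $\|h_m\|^2\le\operatorname{tr}G(\phi_m)$, the sequence $(h_m)$ is bounded in the finite-dimensional space $W^r$. A subsequence therefore converges to some $h$. Pass to the limit in (2.1). □

### 2.2 Maximization on products of Stiefel manifolds

Let $\mathscr H_1,\dots,\mathscr H_N$ be Hilbert spaces and $r_1,\dots,r_N$ positive integers. We write the elements of the Hilbert space
$$X=\mathscr H_1^{r_1}\times\dots\times\mathscr H_N^{r_N}$$
as $\Phi=(\phi^1,\dots,\phi^N)$ and call $\phi^n\in\mathscr H_n^{r_n}$ the $n$-th *block*. A functional $F\colon X\to\mathbb R$ is *weakly sequentially upper semicontinuous* if $\Phi_m\rightharpoonup\Phi$ implies $\limsup F(\Phi_m)\le F(\Phi)$.

The next statement contains the main theorem of [12]. Its case $N=1$ contains [12, Corollary 2.10] together with the semicontinuous version noted there.

**Theorem 2.2** *Assume $r_n\le\dim\mathscr H_n$ for all $n$. Let $F\colon X\to\mathbb R$ be weakly sequentially continuous, or only weakly sequentially upper semicontinuous, and convex in each block when the others are fixed. Then the problem*
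$$F(\Phi)=\max,\qquad \phi^1\in\mathscr S_{r_1}(\mathscr H_1),\ \dots,\ \phi^N\in\mathscr S_{r_N}(\mathscr H_N)$$
*has a solution.*

*Proof* Let $M\le+\infty$ be the supremum. A maximizing sequence is bounded, so a subsequence converges weakly to some $\Phi\in X$, and $F(\Phi)\ge M$. Lemma 2.1 gives, for each $n$, an $h^n$ such that both $\phi^n+h^n$ and $\phi^n-h^n$ belong to $\mathscr S_{r_n}(\mathscr H_n)$.

A convex function is at least as large at one endpoint of a segment as at its midpoint. Hence, for $n=1,\dots,N$ in turn, we can replace $\phi^n$ by one of $\phi^n\pm h^n$ without decreasing $F$. The resulting point $\Psi$ is admissible and satisfies $F(\Psi)\ge F(\Phi)\ge M$. □

*Remark 2.3* Convexity entered only through the comparison of a midpoint with its endpoints, so quasiconvexity in each block suffices. The auxiliary results of [12] on the relaxed problem, including Theorem 2.9 there, are neither used nor reproved.

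## 3 Application to tensor product approximation

### 3.1 Tensor products

Let $\mathscr H=\bigotimes_{n=1}^N\mathscr H_n$ be the Hilbert tensor product. The elementary tensors span a dense subspace of $\mathscr H$ and satisfy
$$\langle x^1\otimes\dots\otimes x^N,\;y^1\otimes\dots\otimes y^N\rangle=\prod_{n=1}^N\langle x^n,y^n\rangle.\tag{3.1}$$
For a *core tensor* $\alpha\in\mathbb F^{r_1\times\dots\times r_N}$ and *directions* $\Phi\in X$ put
$$g(\alpha,\Phi)=\sum_{\mathbf k}\alpha_{\mathbf k}\,\phi^1_{k_1}\otimes\dots\otimes\phi^N_{k_N},\qquad \mathbf G(\Phi)=\big(G(\phi^1),\dots,G(\phi^N)\big),$$
where $\mathbf k=(k_1,\dots,k_N)$ and $1\le k_n\le r_n$. By (3.1),
$$\|g(\alpha,\Phi)\|^2=\sum_{\mathbf k,\mathbf l}\alpha_{\mathbf k}\overline{\alpha_{\mathbf l}}\prod_{n=1}^N G(\phi^n)_{k_nl_n}=:q\big(\alpha,\mathbf G(\Phi)\big),\tag{3.2}$$
with a continuous function $q$.

### 3.2 Best approximation with constraints on the Gram matrices

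In [12], orthogonal approximation and approximation with bounded coefficients require a further change of variables to reach a Stiefel manifold. Lemma 2.1 makes this unnecessary. We keep the device, credited in [12] to Le Bris [8], of first letting the finitely many bounded parameters converge.

**Theorem 3.1** *Let $K$ be a compact subset of $\mathbb F^{r_1\times\dots\times r_N}\times\prod_{n=1}^N\mathbb F^{r_n\times r_n}$ such that*
$$\mathscr M_K=\{g(\alpha,\Phi)\mid \Phi\in X,\ (\alpha,\mathbf G(\Phi))\in K\}$$
*is nonempty. Then every $f\in\mathscr H$ has a best approximation in $\mathscr M_K$.*

*Proof* Let $g_m=g(\alpha_m,\Phi_m)$ with $(\alpha_m,\mathbf G(\Phi_m))\in K$ satisfy $\|f-g_m\|\to d=\operatorname{dist}(f,\mathscr M_K)$. Since $K$ is compact, $(\Phi_m)$ is bounded. Along a subsequence,
$$(\alpha_m,\mathbf G(\Phi_m))\to(\alpha,\mathbf\Gamma)\in K,\qquad \Phi_m\rightharpoonup\Phi.$$
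By (3.1), $\langle t,g_m\rangle\to\langle t,g(\alpha,\Phi)\rangle$ for every elementary tensor $t$. These span a dense subspace and $(g_m)$ is bounded, so the same holds for $t=f$. With $F(\Psi)=\operatorname{Re}\langle f,g(\alpha,\Psi)\rangle$, formula (3.2) now gives
$$d^2=\|f\|^2-2F(\Phi)+q(\alpha,\mathbf\Gamma).$$
The functional $F$ is real-linear in each block. Lemma 2.1 and the choice of signs in the proof of Theorem 2.2 yield a $\Psi$ with $\mathbf G(\Psi)=\mathbf\Gamma$ and $F(\Psi)\ge F(\Phi)$. Thus $g(\alpha,\Psi)\in\mathscr M_K$, and
$$\|f-g(\alpha,\Psi)\|^2=\|f\|^2-2F(\Psi)+q(\alpha,\mathbf\Gamma)\le d^2.\qquad\square$$

### 3.3 Orthogonal formats and bounded coefficients

Following Kolda [7], two orthogonal nonzero elementary tensors are called *strongly orthogonal* if, for each $n$, their $n$-th factors are orthogonal or proportional. They are *completely orthogonal* if their $n$-th factors are orthogonal for every $n$.

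We recover the existence assertions of [12, Sects. 3.6–3.8]. For the Tucker format in a Banach space setting see also [4].

**Corollary 3.2** *Let $r$ be a positive integer and $C>0$. Every $f\in\mathscr H$ has a best approximation in each of the following sets:*

(i) *the tensors $g(\alpha,\Phi)$ with $G(\phi^n)=I$ for all $n$ and $\alpha$ supported in a prescribed index set, where $r_n\le\dim\mathscr H_n$ (the full index set gives the Tucker format);*

(ii) *the sums of at most $r$ pairwise orthogonal elementary tensors, and likewise with strong or complete orthogonality;*

(iii) *the sums $\sum_{k=1}^r\alpha_k\,\phi_k^1\otimes\dots\otimes\phi_k^N$ with $\|\phi_k^n\|=1$ and $|\alpha_k|\le C$.*

*Proof* Each set contains $0$, so only approximants with $\|g\|\le2\|f\|$ matter. For a linear combination of orthonormal elementary tensors this condition reads $\sum_{\mathbf k}|\alpha_{\mathbf k}|^2\le4\|f\|^2$. Together with the constraints in (i), it defines a compact set $K$, and Theorem 3.1 applies.

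In (ii), fix the number $s\in\{1,\dots,r\}$ of terms, allowing zero coefficients, and normalize all factors. Take $r_n=s$ and a diagonal core with the same bound. The Gram entries $\gamma^n_{kl}$ satisfy $\gamma^n_{kk}=1$ and $|\gamma^n_{kl}|\le1$. For $k\ne l$ the constraints are:

- orthogonality: $\prod_n\gamma^n_{kl}=0$;
- strong orthogonality: $\prod_n\gamma^n_{kl}=0$ and $|\gamma^n_{kl}|\in\{0,1\}$ for all $n$;
- complete orthogonality: $\gamma^n_{kl}=0$ for all $n$.

These conditions are closed, so in each case $K$ is compact. Apply Theorem 3.1 for every $s$ for which $\mathscr M_K$ is nonempty, as it is for $s=1$, and take the best of the finitely many results.

In (iii), take $r_n=r$, a diagonal core with entries bounded by $C$, and the conditions $\gamma^n_{kk}=1$ and $|\gamma^n_{kl}|\le1$. □
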